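\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\shull}{star}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\vspace{.5em}\noindent\textbf{#1}}

\begin{document}
\title{A Short Proof of Source Condition Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
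\maketitle

\begin{abstract}
\citet{B23} showed that a linear functional of the solution to a linear inverse problem admits asymptotically normal inference when either the primal or the dual problem satisfies a strong enough source condition, even if one does not know which. We give a short proof, for the same estimator and every source exponent. One telescoping inequality replaces the separate analyses of the Tikhonov, iterated and constrained estimators. It also shows that the worse-posed problem needs no source condition and that, after retuning, the estimator meets the rate requirement those authors obtained when the better-posed problem is known.
\end{abstract}

\section{Introduction}

Average effects in instrumental variable models, in proximal causal inference and under nonignorable missingness share a common form. From samples of a random variable $W$, one wants to estimate
\[
\theta_0=\E[\tilde m(W;h_0)],\qquad\text{where}\qquad \cT h_0=r_0 .
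\]
Here $\tilde m$ is linear in $h$, and $\cT$ is an unknown projected conditional expectation operator. A solution $q_0$ of a dual equation $\cT^*q_0=a_0$ is used for debiasing. Given estimates $\hat h$ and $\hat q$, the remaining bias is $-\ip{\cT(\hat h-h_0)}{\hat q-q_0}$, and the operator can be moved onto either factor. So only one of the two functions needs a rate in the \emph{strong metric}, the $L_2$ norm. For the other, it is enough to have consistency and a rate in the \emph{weak metric}, the $L_2$ norm after applying the operator.

\citet{B23} turned this observation into the following theorem. Let $\beta$ be the larger of the source exponents of $h_0$ and $q_0$, and let $\delta_n$ bound the critical radii of the function classes in use. Their estimator treats the two problems alike, and it is root-$n$ asymptotically normal whenever
\begin{equation}\label{eq:alpha}
\delta_n=o(n^{-\alpha}),\qquad
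\alpha=\min\left\{\frac{1+\min(\beta,1)}{2+4\min(\beta,1)},\ \frac{1+\beta}{4\beta+2\gamma}\right\}.
\end{equation}
The number $\gamma\in[0,1]$ is an optional smoothness exponent. The value $\gamma=0$ is always available and gives the headline form of their result.

\runin{Main contribution.} We give a short proof of this theorem, for the original estimator and tuning and for all $\beta$ and $\gamma$ (Corollary~\ref{cor:exponents}(i)). It rests on one finite-sample bound, Theorem~\ref{thm:rates}, which contains all four rate results of \citet{B23}. The outside tools are the spectral theorem and textbook probability inequalities. We state the hypotheses in the form that the original argument needs, and Remark~\ref{rem:reading} records where this differs from their wording.

The proof also gives somewhat more. No source condition is imposed on the worse-posed problem. A factor $16^t$ in the number $t$ of iterations becomes $t^2$. Finally, with a different penalty level, the loss in $\alpha$ from not knowing the better-posed problem disappears.

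\runin{Main techniques.} The empirical adversarial loss is convex. Each constrained Tikhonov update is therefore a proximal step in the \emph{empirical} norm, and the squared distances to any feasible sequence of comparators telescope. The random centre of the penalty never enters an empirical process, and the constraint matters only in that the comparators must satisfy it.

Our comparators follow the population Tikhonov iterates for $s$ steps and then \emph{jump to $h_0$}. The estimator does not depend on the choice of $s$ made in the analysis, so the same run can be analysed twice. Taking $s=0$ gives consistency and the weak rate without a source condition. Taking $s=\lceil(\beta-1)/2\rceil$ gives the strong rate when the source condition holds. Together these are the double robustness property.

The adversary is handled once, by completing a square. This gives a two-sided estimate of the empirical loss, which serves for feasibility, for the weak rate and for the telescoping sum.

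\section{Related Work}

\noindent\textbf{Adversarial estimation.} Weak rates for adversarial estimators are due to \citet{Dikkala}, and \citet{B22} added a Tikhonov penalty to obtain strong consistency. The estimator and the theorem studied here belong to \citet{B23}. We also take from them the use of population iterates as comparators, and the splitting of a product that produces the $L_\infty$ norm in Lemma~\ref{lem:loss}. \citet{Li} analyse iterated Tikhonov regularization with an explicitly estimated operator, again with a constant exponential in $t$. \citet{Olivas} study kernel-norm penalties, and \citet{Shen} treat equations with no exact solution.

The closest later work is \citet{Tan}. They select the penalty by a discrepancy principle and obtain doubly robust inference without knowing $\beta$, which we do not attempt. Their one-step analysis of the estimator of \citet{Li} requires realizability of $h_0$ but not of its regularized version, as does our case $s=0$. Their iterated estimators match the known-source rates for $\beta\le 2t-1$, a range that also appears below. We have not compared our argument with the proofs in their appendix. Our detailed comparisons are with \citet{B23}, the only proof of \eqref{eq:alpha} for the constrained estimator that we know.

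\runin{Proximal methods.} Iterated Tikhonov regularization is the proximal point method \citep{Rockafellar}, a view used in statistical learning by \citet{Beugnot}. Telescoping its optimality inequality is classical \citep{Guler,ChenTeboulle}, and moving comparators are familiar from online learning \citep{Zinkevich}. For known operators, comparing a regularized minimizer directly with the true solution is standard \citep{Engl}. Variational analyses of the iterated method in that setting include \citet{Frick} and \citet{Sprung}. Our contribution is to combine these devices, through the jumping comparator, into a single argument for the constrained adversarial estimator.

\section{Problem Statement and Preliminaries}

We observe two independent samples, each consisting of $n\ge16$ i.i.d.\ copies of $W$. Their averages are written $\E_n$ and $\E_n'$. Let $X,Z$ be functions of $W$, and let $\bar\cH\subseteq L_2(X)$ and $\bar\cQ\subseteq L_2(Z)$ be closed subspaces. The known maps $m(W;\cdot)$ and $\tilde m(W;\cdot)$ are linear and have continuous expectations. Define $\cT:\bar\cH\to\bar\cQ$, $r_0\in\bar\cQ$ and $a_0\in\bar\cH$ by
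\[
\ip{\cT h}{q}=\E[h(X)q(Z)],\qquad \ip{r_0}{q}=\E[m(W;q)],\qquad \ip{a_0}{h}=\E[\tilde m(W;h)].
\]
By Cauchy--Schwarz, $\|\cT\|\le1$. These objects are fixed, while the classes $\cH,\cF,\cQ,\cG$ below may vary with $n$.

\runin{Notation and preliminary definitions.} Unmarked norms and inner products are those of $L_2$. A subscript $n$ marks their empirical versions on the first sample. For a class $\cU$ and independent Rademacher signs $\epsilon_i$, put
\[
\shull(\cU)=\{\tau u:\tau\in[0,1],\,u\in\cU\},\qquad
\cR(\cU,\delta)=\E\sup_{u\in\cU,\ \|u\|\le\delta}\frac1n\sum_{i=1}^n\epsilon_iu(W_i).
\]
We write $\cH\cdot\cF=\{hf:h\in\cH,f\in\cF\}$ and $m\circ\cF=\{m(\cdot;f):f\in\cF\}$. Suprema are taken to be measurable, and the minima defining estimators to be attained. The letter $C$ and the symbol $\lesssim$ hide constants that depend only on the constants in the hypotheses, and never on $n$, $\lambda$ or $t$.

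Each assumption below is stated for the primal problem. It is imposed on the dual problem too, through the exchange $(X,\bar\cH,\cH,\cF,m,\cT,r_0,h_0)\leftrightarrow(Z,\bar\cQ,\cQ,\cG,\tilde m,\cT^*,a_0,q_0)$.

\begin{assumption}[Existence]
The equation $\cT h=r_0$ has a solution. We let $h_0$ be the one of minimum norm, so that $h_0\perp\ker\cT$.
\end{assumption}

\begin{assumption}[Realizability and closedness]
The class $\cH\subseteq\bar\cH$ is convex and contains $h_0$. The class $\cF\subseteq\bar\cQ$ contains $f_h:=\cT(h_0-h)$ for every $h\in\cH$.
\end{assumption}

\begin{assumption}[Boundedness and continuity]\label{ass:cont}
There are $C_0,\iota>0$ such that, for all $h\in\cH$ and $f,f'\in\cF$, the functions $h$, $f$, $m(\cdot;f)$ and $\tilde m(\cdot;h)$ take values in $[-1,1]$, and
\[
\|m(\cdot;f-f')\|\le C_0\|f-f'\|,\qquad \|\tilde m(\cdot;h-h_0)\|\le C_0\|h-h_0\|^{\iota}.
\]
\end{assumption}

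\begin{assumption}[Critical radius]\label{ass:radius}
For each $\cU\in\{\cH,\ \cF,\ \cH\cdot\cF,\ m\circ\cF\}$ and each $u_*\in\cU$, we have $\cR(\shull(\cU-u_*),\delta_n)\le\delta_n^2$. Also $n\delta_n^2\ge c_0\log\log n$ for a constant $c_0>0$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]\label{rem:reading}\upshape
\citet{B23} list the star hulls of $\cH-\cH$, $\cF$, $\cH\cdot\cF$ and $m\circ\cF$, the last three without centring. They then apply localized concentration around nonzero functions, which requires centred classes.\footnote{The nondecreasing maps from $[0,1]$ to $[1/2,1]$ have an uncentred star hull with critical radius $O(n^{-1/2})$. An uncentred version of Lemma~\ref{lem:conc} would therefore give isotonic regression a nearly parametric rate, whereas its minimax rate is $n^{-1/3}$.} Assumption~\ref{ass:radius} makes the centring explicit, and \citet{Tan} likewise define critical radii through $\shull(\cU-\cU)$. We use the bound on $\cR$ only to obtain Lemma~\ref{lem:conc}, which is the concentration statement of the original proof. In the same way, that proof uses the continuity of $m$ on differences of test functions. Its asymptotic expansion needs the second continuity condition for both problems, although only one is written.

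If $\cF$ is symmetric and convex, or if $s=0$ below, then the original list of classes and continuity on $\cF$ itself suffice as worded. See the end of Appendix~\ref{app:prelim}.
\end{remark}

\section{Debiased Inference for Functionals}

Given $\hat h\in\cH$ and $\hat q\in\cQ$ computed from the first sample, define
\[
\phi(h,q)=\tilde m(W;h)+m(W;q)-h(X)q(Z),\qquad
\hat\theta=\E_n'[\phi(\hat h,\hat q)],\qquad
\hat\sigma^2=\E_n'[(\phi(\hat h,\hat q)-\hat\theta)^2].
\]
Let $\rho_0=\phi(h_0,q_0)-\theta_0$ and $\sigma^2=\E[\rho_0^2]$. The following reduction is standard \citep{DML,B22}.

\begin{lemma}[Debiased inference]\label{lem:dml}
Suppose that $\|\hat h-h_0\|$, $\|\hat q-q_0\|$ and $\sqrt n\,\ip{\cT(\hat h-h_0)}{\hat q-q_0}$ are all $o_p(1)$. Then
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\E_n'[\rho_0]+o_p(1)\ \rightsquigarrow\ N(0,\sigma^2),\qquad \hat\sigma=\sigma+o_p(1).
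\end{equation}
If $\sigma>0$, the interval $\hat\theta\pm1.96\,\hat\sigma/\sqrt n$ thus has asymptotic coverage $95\%$.
\end{lemma}

The next two sections concern $h_0$. Everything in them applies to $q_0$ by symmetry.

\section{The Source Condition and Regularization Bias}

Write $A=\cT^*\cT$, and let $L(h)=\|\cT(h_0-h)\|^2$ be the squared weak error.

\begin{definition}[$\beta$-source condition]
For $\beta>0$, the condition holds if $h_0=A^{\beta/2}w_0$ for some $w_0\in\bar\cH$.
\end{definition}

Fix $\lambda>0$. The population iterates start from $h_{*,0}=0$, and $h_{*,k}$ minimizes $L(h)+\lambda\|h-h_{*,k-1}\|^2$ over $\bar\cH$. With $S=\lambda(A+\lambda)^{-1}$, the normal equation and its solution are
\begin{equation}\label{eq:normal}
A(h_0-h_{*,k})=\lambda(h_{*,k}-h_{*,k-1}),\qquad h_0-h_{*,k}=S^kh_0 .
\end{equation}
All bias terms will be expressed through $B_p=\ip{h_0}{S^ph_0}$, which is nonincreasing in $p$.

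\begin{lemma}[Regularization bias]\label{lem:bias}
For $k\ge1$ we have $\|h_0-h_{*,k}\|^2=B_{2k}$ and $L(h_{*,k})\le\lambda B_{2k-1}$. Moreover $B_1\to0$ as $\lambda\to0$. Under the $\beta$-source condition, $B_p\le\|w_0\|^2\lambda^{\min(\beta,p)}$ for all $p\ge1$.
\end{lemma}

\section{Constrained Iterated Tikhonov Estimator}

The empirical adversarial loss is
\[
L_n(h)=\sup_{f\in\cF}\E_n[\ell(h,f)],\qquad \ell(h,f)=2m(W;f)-2h(X)f(Z)-f(Z)^2 .
\]
Given thresholds $\mu_1,\dots,\mu_t\in(0,\infty]$, the estimator of \citet{B23} starts from $\hat h_0=0$ and sets
\begin{equation}\label{eq:est}
\hat h_k\in\argmin_{h\in\cH_k}\ L_n(h)+\lambda\|h-\hat h_{k-1}\|_n^2,
\qquad
\cH_k=\Big\{h\in\cH: L_n(h)\le\inf_{\cH}L_n+\mu_k\Big\}.
\end{equation}
Choosing $\mu_k=\infty$ removes the constraint, and $t=1$ is ordinary Tikhonov regularization.

\begin{theorem}[Weak and strong rates]\label{thm:rates}
Let $\lambda\in(0,2]$, let $0\le s<t$ be integers, and let $\zeta\in(0,1)$ satisfy $n\delta_n^2\ge c_0\log((s+1)/\zeta)$. Suppose that $h_{*,1},\dots,h_{*,s}\in\cH$ and that
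\begin{equation}\label{eq:mu}
\mu_k\ge c_1\delta_n^2+2\lambda B_{2k-1}\,1\{k\le s\}\qquad(1\le k\le t),
\end{equation}
where $c_1$ is a sufficiently large constant. Let $M_s$ be the largest of $\lambda$ and the numbers $\|\cT(h_0-h_{*,k})\|_\infty^2$ for $1\le k\le s$. Then, with probability at least $1-\zeta$,
\begin{align}
\|\cT(\hat h_t-h_0)\|^2&\lesssim\delta_n^2+\min\{\mu_t,\lambda\},\label{eq:weak}\\
\|\hat h_t-h_0\|^2+\frac1\lambda\|\cT(\hat h_t-h_0)\|^2&\lesssim\frac{t\,\delta_n^2}{\lambda}+\frac{s^2\delta_n^2M_s}{\lambda^2}+B_{2s+1}.\label{eq:strong}
\end{align}
On the same event, $\|\hat h_s-h_0\|^2$ obeys the bound in \eqref{eq:strong} with $B_{2s}$ in place of $B_{2s+1}$. All constants, including $c_1$, depend only on $c_0$ and $C_0$.
\end{theorem}

\runin{Comparison with the rates of \citet{B23}.} Insert Lemma~\ref{lem:bias} into the theorem. The choice $(s,t)=(0,1)$ gives squared strong and weak errors of orders
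\[
\delta_n^2/\lambda+\lambda^{\min(\beta,1)}\qquad\text{and}\qquad\delta_n^2+\min\{\mu_1,\lambda^{\min(\beta+1,2)}\}.
\]
These are their Theorem~4 and Corollary~7. For the $k$-th iterate, the choices $(s,t)=(k,k+1)$ and $(k-1,k)$ give, respectively,
\begin{align*}
\|\hat h_k-h_0\|^2&\lesssim k^2\delta_n^2M_k/\lambda^2+\lambda^{\min(\beta,2k)},\\
\|\cT(\hat h_k-h_0)\|^2&\lesssim\delta_n^2+\min\big\{\mu_k,\ \lambda,\ k^2\delta_n^2M_{k-1}/\lambda+\lambda^{\min(\beta+1,2k)}\big\}.
\end{align*}
This is their Theorem~6 with $k^2$ in place of $16^k$. Their Corollary~8 follows as well, because the smoothness condition (c) below gives $M_k\lesssim\lambda^\gamma$.

\runin{Comparison with the proof of \citet{B23}.} The original proof treats the one-step and iterated estimators separately, each with its own bias lemma, excess-risk lemma and strong convexity argument. The iterated case also needs a rate for the empirical best response of the adversary, a three-term decomposition of the randomly centred penalty, and a geometric recursion. Two further inclusions then transfer the rates to the constrained estimator. Here Lemma~\ref{lem:loss} replaces both excess-risk lemmas and both inclusions, without reference to a best response. The sum in Appendix~\ref{app:rates} replaces the convexity arguments, the decomposition and the recursion.

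\section{Conditions for Source Condition Double Robustness}

We now run \eqref{eq:est} on both problems with the same tuning, and form $\hat\theta$ from $\hat h_t$ and $\hat q_t$. For $\beta>0$ and $\gamma\in[0,1]$, put
\[
s_\beta=\left\lceil\frac{\beta-1}{2}\right\rceil,\qquad
\eta_\beta=\begin{cases}1,&\beta\le1,\\ \min(2\gamma,1),&\beta>1.\end{cases}
\]
Consider the following conditions, written for the primal problem.
\begin{itemize}
\item[(a)] The $\beta$-source condition holds.
\item[(b)] For the value of $\lambda$ in use, $h_{*,k}\in\cH$ for $1\le k\le s_\beta$.
\item[(c)] $\|f_h\|_\infty\lesssim\|f_h\|^\gamma$ for all $h\in\cH$.
\end{itemize}
Condition (b) is empty when $\beta\le1$, and (c) is automatic when $\gamma=0$.

\begin{theorem}[Source condition double robustness]\label{thm:main}
Suppose that at least one of the two problems satisfies (a)--(c). Take $t>s_\beta$ and thresholds with
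\[
\mu_k\ge c\,\big(\delta_n^2+\lambda^{2k}1\{k\le s_\beta\}\big),\qquad \mu_t=O(\delta_n^2),
\]
where $c$ is a sufficiently large constant. Then \eqref{eq:clt} holds provided that
\begin{equation}\label{eq:product}
n\delta_n^2\left(\frac{t\,\delta_n^2}{\lambda}+\frac{\delta_n^2}{\lambda^{2-\eta_\beta}}+\lambda^\beta\right)\to0 .
\end{equation}
\end{theorem}

\begin{corollary}[Required rates]\label{cor:exponents}
Suppose that at least one of the two problems satisfies (a)--(c), and keep $t$ fixed.
\begin{itemize}
\item[(i)] \textup{(The theorem of \citealp{B23}.)} Let $b=\min(\beta,1)$ if the first term attains the minimum in \eqref{eq:alpha}, and $b=\beta$ otherwise. Take
\[
t\ge(b+1)/2,\qquad\lambda\asymp\delta_n^{2/(1+b)},\qquad\mu_k=c\,\big(\delta_n^2+\lambda^{\min(b+1,2k)}\big).
\]
Then \eqref{eq:alpha} implies \eqref{eq:clt}.
\item[(ii)] Take $t$ and $\mu_k$ as in Theorem~\ref{thm:main}, and $\lambda\asymp\delta_n^{2/(2+\beta-\eta_\beta)}$. Then \eqref{eq:clt} holds if
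\[
\delta_n=o(n^{-\alpha'}),\qquad\alpha'=\frac{2+\beta-\eta_\beta}{4+4\beta-2\eta_\beta}.
\]
\end{itemize}
\end{corollary}

\runin{Comparison with \citet{B23}.} Part (i) uses their tuning. For $\gamma=0$ and $\beta>1$, part (ii) gives the exponent $(2+\beta)/(4+4\beta)$, which they obtain only when the better-posed problem is known. It gives $(1+\beta)/(2+4\beta)$ as soon as $\gamma\ge1/2$, where they need $\gamma=1$.

The proof also supplies consistency for the worse-posed problem, which their Section~8.2 asserts under a weak source condition. Their Corollaries~7 and~8 do not directly cover this case: the thresholds are tuned to the larger exponent, so the population iterates of the other problem need not be feasible. With $s=0$, only the true solution has to be feasible.

\begin{remark}[Growing number of iterations]\upshape
\citet{B23} also let $t$ grow like $\log\log(1/\delta_n)$ in the iterated case, with the factor $16^t$ suppressed. Condition \eqref{eq:product} shows the dependence on $t$ explicitly. If $\gamma<1$, then $t/\lambda\lesssim\lambda^{\gamma-2}$ in that range, so the exponent $(1+\beta)/(4\beta+2\gamma)$ is unchanged. If $\gamma=1$, a factor $t$ remains in \eqref{eq:product}.
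\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Bennett et~al.(2022)]{B22} A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis, and M.~Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.
\bibitem[Bennett et~al.(2023)]{B23} A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis, and M.~Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.
\bibitem[Beugnot et~al.(2021)]{Beugnot} G.~Beugnot, J.~Mairal, and A.~Rudi. Beyond Tikhonov: Faster learning with self-concordant losses via iterative regularization. arXiv:2106.08855, 2021.
\bibitem[Bousquet(2002)]{Bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334:495--500, 2002.
\bibitem[Chen and Teboulle(1993)]{ChenTeboulle} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3:538--543, 1993.
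\bibitem[Chernozhukov et~al.(2018)]{DML} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.
\bibitem[Dikkala et~al.(2020)]{Dikkala} N.~Dikkala, G.~Lewis, L.~Mackey, and V.~Syrgkanis. Minimax estimation of conditional moment models. arXiv:2006.07201, 2020.
\bibitem[Engl et~al.(1996)]{Engl} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem[Foster and Syrgkanis(2023)]{Foster} D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51:879--908, 2023.
\bibitem[Frick and Grasmair(2012)]{Frick} K.~Frick and M.~Grasmair. Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities. arXiv:1204.0771, 2012.
\bibitem[G\"uler(1991)]{Guler} O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.
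\bibitem[Li et~al.(2024)]{Li} Z.~Li, H.~Lan, V.~Syrgkanis, M.~Wang, and M.~Uehara. Regularized DeepIV with model selection. arXiv:2403.04236, 2024.
\bibitem[Olivas-Martinez and Rotnitzky(2025)]{Olivas} A.~Olivas-Martinez and A.~Rotnitzky. Source-condition analysis of kernel adversarial estimators. arXiv:2508.17181, 2025.
\bibitem[Rockafellar(1976)]{Rockafellar} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.
\bibitem[Shen et~al.(2026)]{Shen} Z.~Shen, N.~Kallus, D.~Meunier, H.~Zenati, A.~Gretton, and A.~Bibaut. Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660, 2026.
\bibitem[Sprung and Hohage(2017)]{Sprung} B.~Sprung and T.~Hohage. Higher order convergence rates for Bregman iterated variational regularization of inverse problems. arXiv:1710.09244, 2017.
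\bibitem[Tan and Syrgkanis(2026)]{Tan} J.~Tan and V.~Syrgkanis. Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337, 2026.
\bibitem[Wainwright(2019)]{Wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem[Zinkevich(2003)]{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

In the proofs we write $\delta$ for $\delta_n$. In this section, $\zeta\in(0,1)$ is any level with $\log(1/\zeta)\lesssim n\delta^2$. The first lemma is standard (\citealp[Chapter~14]{Wainwright}; \citealp[Lemma~14]{Foster}), and we recall its derivation.

\begin{lemma}[Localized concentration]\label{lem:conc}
Let $\cU$ be one of the classes in Assumption~\ref{ass:radius}, and fix $u_*\in\cU$. Let $\psi(W,\cdot)$ be almost surely $K$-Lipschitz on $[-1,1]$. With probability at least $1-\zeta$, for all $u\in\cU$,
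\[
\big|(\E_n-\E)[\psi(W,u(W))-\psi(W,u_*(W))]\big|\lesssim K\delta\,(\|u-u_*\|+\delta).
\]
\end{lemma}

\begin{proof}
For $r\ge\delta$, let $V_r$ be the supremum of the left side over $\|u-u_*\|\le r$. Rescaling by $\delta/r$ gives $\cR(\shull(\cU-u_*),r)\le r\delta$, so $\E V_r\lesssim Kr\delta$ by symmetrization and contraction. The functions involved are bounded by $2K$ and have norm at most $Kr$. Talagrand's inequality \citep{Bousquet} therefore gives $V_r\lesssim\E V_r+Kr\sqrt{x/n}+Kx/n$ with probability at least $1-e^{-x}$. Take a union bound over the $J\lesssim\log n$ radii $\delta,2\delta,4\delta,\dots$ needed to reach $2$, with $x=\log(J/\zeta)\lesssim n\delta^2$.
\end{proof}

\begin{lemma}[Empirical and population loss]\label{lem:loss}
Fix $g\in\cH$ and put $\Delta_g=(\E_n-\E)[\ell(g,f_g)]$. With probability at least $1-3\zeta$, for all $h\in\cH$,
\begin{equation}\label{eq:loss}
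|L_n(h)-L(h)-\Delta_g|\le\tfrac12\|\cT(h-g)\|^2+C\delta\|f_g\|_\infty\|h-g\|+C\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Completing the square gives $\E[\ell(h,f)]=2\ip{f_h}{f}-\|f\|^2=L(h)-\|f-f_h\|^2$. Hence
\begin{equation}\label{eq:square}
\E_n[\ell(h,f)]-L(h)-\Delta_g=-\|f-f_h\|^2+(\E_n-\E)[\ell(h,f)-\ell(g,f_g)].
\end{equation}
Apply Lemma~\ref{lem:conc} to the three terms of $\ell$, with centres $m(\cdot;f_g)$, $gf_g$ and $f_g$. By Assumption~\ref{ass:cont} and the identity $hf-gf_g=h(f-f_g)+(h-g)f_g$, the last term of \eqref{eq:square} has absolute value at most
\[
C\delta\,\big(\|f-f_g\|+\|f_g\|_\infty\|h-g\|+\delta\big)\le\|f-f_h\|^2+\varepsilon,
\]
where $\varepsilon$ is the right side of \eqref{eq:loss}. Here we used $\|f-f_g\|\le\|f-f_h\|+\|\cT(h-g)\|$ and the AM--GM inequality. So \eqref{eq:square} is at most $\varepsilon$ for every $f\in\cF$, and at least $-\varepsilon$ for $f=f_h\in\cF$. Take the supremum over $f$.
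\end{proof}

We can now justify the last claim of Remark~\ref{rem:reading}. The class $\shull(\cH-\cH)$ covers every centre in $\cH$. When $s=0$ we use only $g=h_0$, for which the three centres above are zero. When $\cF$ is symmetric and convex, we have $f-f_g\in2\cF$ and $h(f-f_g)\in2\,\cH\cdot\cF$. The remaining term $(h-g)f_g$ is then covered by Lemma~\ref{lem:conc} on $\cH$ with $K=\|f_g\|_\infty$.

\section{Proof of Lemma~\ref{lem:bias}}

The first two claims follow from \eqref{eq:normal} and $AS\preceq\lambda I$. Let $\nu$ be the spectral measure of $A$ at $h_0$. Since $h_0\perp\ker A$, dominated convergence gives $B_1=\int\frac{\lambda}{x+\lambda}\,d\nu(x)\to\nu(\{0\})=0$. Under the source condition, $B_p=\ip{w_0}{A^\beta S^pw_0}$. The last claim follows because, for $x\in[0,1]$ and $b=\min(\beta,p)$,
\[
x^\beta\Big(\frac{\lambda}{x+\lambda}\Big)^p\le\Big(\frac{x\lambda}{x+\lambda}\Big)^b\le\lambda^b.\tag*{\qedsymbol}
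\]

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Define deterministic comparators $g_k$ and errors $d_k$ by
\[
g_k=\begin{cases}h_{*,k},&0\le k\le s,\\ h_0,&k>s,\end{cases}\qquad d_k=\hat h_k-g_k .
\]
Thus $d_0=0$ and $d_t=\hat h_t-h_0$. For each $1\le k\le s+1$, apply Lemma~\ref{lem:loss} with $g=g_k$. Also apply Lemma~\ref{lem:conc} on $\cH$, centred at $g_k$, to the losses $(h-g_k)^2$ and $(g_k-g_{k-1})h$. Use the level $\zeta/(5s+5)$ each time. Then, with probability at least $1-\zeta$, for all $1\le k\le t$ we have \eqref{eq:loss} at $g=g_k$ and
\begin{equation}\label{eq:event}
\|d_k\|^2\le2\|d_k\|_n^2+C\delta^2,\qquad
\big|(\E_n-\E)[(g_k-g_{k-1})d_k]\big|\le C\delta(\|d_k\|+\delta)\,1\{k\le s+1\}.
\end{equation}
The rest of the argument is deterministic on this event.

\runin{Feasibility and the weak rate.} At $g=h_0$ we have $f_g=0$ and $\Delta_g=0$, so \eqref{eq:loss} reads
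\begin{equation}\label{eq:sandwich}
\tfrac12L(h)-C\delta^2\le L_n(h)\le\tfrac32L(h)+C\delta^2\qquad(h\in\cH).
\end{equation}
Take $c_1\ge2C$. By Lemma~\ref{lem:bias} and \eqref{eq:mu}, $L_n(g_k)-\inf_\cH L_n\le\frac32L(g_k)+2C\delta^2\le\mu_k$. Hence $g_k\in\cH_k$, and in particular $h_0\in\cH_t$. Feasibility of $\hat h_t$ gives $L_n(\hat h_t)\le L_n(h_0)+\mu_t$, and its optimality gives $L_n(\hat h_t)\le L_n(h_0)+4\lambda$. With \eqref{eq:sandwich}, this proves \eqref{eq:weak}.

\runin{One step.} As a supremum of affine functions, $L_n$ is convex, and hence so is $\cH_k$. For $\tau\in(0,1]$, move from $\hat h_k$ to the feasible point $\hat h_k-\tau d_k$. This raises $L_n$ by at most $\tau(L_n(g_k)-L_n(\hat h_k))$, and it cannot lower the objective in \eqref{eq:est}. Dividing by $\tau$ and letting $\tau\to0$ gives
\begin{equation}\label{eq:vi}
2\lambda\ip{\hat h_k-\hat h_{k-1}}{d_k}_n\le L_n(g_k)-L_n(\hat h_k).
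\end{equation}
Since $\hat h_k-\hat h_{k-1}=(d_k-d_{k-1})+(g_k-g_{k-1})$, the left side of \eqref{eq:vi} is at least
\[
\lambda\big(\|d_k\|_n^2-\|d_{k-1}\|_n^2\big)+2\lambda\ip{g_k-g_{k-1}}{d_k}_n .
\]
For the right side, expand $L(g_k)-L(\hat h_k)=2\ip{A(h_0-g_k)}{d_k}-\|\cT d_k\|^2$. Use \eqref{eq:loss} with $g=g_k$, at $h=g_k$ and at $h=\hat h_k$. The term $\Delta_{g_k}$ cancels, so the right side of \eqref{eq:vi} is at most
\[
2\ip{A(h_0-g_k)}{d_k}-\tfrac12\|\cT d_k\|^2+C\delta\|f_{g_k}\|_\infty\|d_k\|+C\delta^2 .
\]
Combining these with the second bound in \eqref{eq:event}, we obtain
\begin{equation}\label{eq:step}
\lambda\big(\|d_k\|_n^2-\|d_{k-1}\|_n^2\big)+\tfrac12\|\cT d_k\|^2\le2\ip{\xi_k}{d_k}+C\delta v_k\|d_k\|+C\delta^2,
\end{equation}
where $\xi_k=A(h_0-g_k)-\lambda(g_k-g_{k-1})$ and $v_k=\|f_{g_k}\|_\infty+\lambda\,1\{k\le s+1\}$.

\runin{Telescoping.} The residual $\xi_k$ vanishes before the jump by \eqref{eq:normal}, and after it because $g_k=g_{k-1}=h_0$. At the jump, $\xi_{s+1}=-\lambda S^sh_0$. Also $\sum_kv_k\le s\sqrt{M_s}+(s+1)\lambda\le3s\sqrt{M_s}+\lambda$, since $\lambda\le\min(2,M_s)$. Let
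\[
D^2=\max_{1\le k\le t}\big(\lambda\|d_k\|^2+\|\cT d_k\|^2\big)=\max_{1\le k\le t}\lambda\|S^{-1/2}d_k\|^2 .
\]
Then $\|d_k\|\le D/\sqrt\lambda$, and Cauchy--Schwarz gives
\[
|\ip{\xi_{s+1}}{d_{s+1}}|\le\lambda\,\|S^{s+1/2}h_0\|\,\|S^{-1/2}d_{s+1}\|\le\sqrt{\lambda B_{2s+1}}\;D .
\]
Sum \eqref{eq:step} from $k=1$ to the index attaining $D$, and use the first bound in \eqref{eq:event}. This yields
\[
\tfrac12D^2\le\Big(2\sqrt{\lambda B_{2s+1}}+C\delta\big(s\sqrt{M_s/\lambda}+\sqrt\lambda\big)\Big)D+Ct\delta^2 .
\]
Therefore $D^2\lesssim\lambda B_{2s+1}+s^2\delta^2M_s/\lambda+t\delta^2$, and dividing by $\lambda$ gives \eqref{eq:strong}. Finally, $\|\hat h_s-h_0\|^2\le2D^2/\lambda+2B_{2s}$ and $B_{2s+1}\le B_{2s}$, which proves the last claim.\qed

\section{Proof of Theorem~\ref{thm:main}}

Since $n\delta^2\to\infty$, condition \eqref{eq:product} forces $\lambda\to0$ and $t\delta^2/\lambda\to0$. We use Theorem~\ref{thm:rates} with $\zeta=(s_\beta+1)/\log n\to0$.

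First take $s=0$. For each of the two problems, the weak error is $O_p(\delta)$, and the squared strong error is $O_p(t\delta^2/\lambda+B_1)=o_p(1)$ by Lemma~\ref{lem:bias}.

By symmetry, we may suppose that the primal problem satisfies (a)--(c). For that problem, now take $s=s_\beta$, so that $2s-1<\beta\le2s+1$. Lemma~\ref{lem:bias} gives $B_{2s+1}\lesssim\lambda^\beta$ and
\[
L(h_{*,k})\le\lambda B_{2k-1}\le\|w_0\|^2\lambda^{2k}\qquad(1\le k\le s).
\]
So \eqref{eq:mu} holds once $c\ge\max(c_1,2\|w_0\|^2)$, and (c) gives $M_s\lesssim\lambda^{\eta_\beta}$. By \eqref{eq:strong}, $\|\hat h_t-h_0\|^2$ is $O_p$ of the bracket in \eqref{eq:product}. Consequently
\[
n\,\ip{\cT(\hat h_t-h_0)}{\hat q_t-q_0}^2\le n\,\|\hat h_t-h_0\|^2\,\|\cT^*(\hat q_t-q_0)\|^2=o_p(1),
\]
and Lemma~\ref{lem:dml} applies.\qed

\section{Proof of Corollary~\ref{cor:exponents}}

In both parts $\delta\to0$ and $\lambda\to0$. As $t$ is fixed, the first term of the bracket in \eqref{eq:product} is at most a constant times the second.

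For (i), conditions (a)--(c) for $\beta$ imply the same conditions for $b\le\beta$, so we apply Theorem~\ref{thm:main} with exponent $b$. The inequality $t\ge(b+1)/2$ is equivalent to $t>s_b$. The thresholds are admissible because $\lambda^{b+1}\asymp\delta^2$. The left side of \eqref{eq:product} has order
\[
n\delta^2\lambda^{b-1+\eta_b}\asymp n\,\delta^{(4b+2\eta_b)/(1+b)} .
\]
We have $\eta_b=1$ when $b=\min(\beta,1)$, and $\eta_b\ge\gamma$ when $b=\beta$. In either case the last display is $O(n\delta^{1/\alpha})=o(1)$.

For (ii), the left side of \eqref{eq:product} has order $n\delta^2\lambda^\beta\asymp n\delta^{1/\alpha'}=o(1)$.\qed

\section{Proof of Lemma~\ref{lem:dml}}

Since $r_0=\cT h_0$ and $a_0=\cT^*q_0$, we have
\[
\E[\phi(h,q)]-\theta_0=\ip{\cT h}{q_0}+\ip{\cT h_0}{q}-\ip{\cT h}{q}-\ip{\cT h_0}{q_0}=-\ip{\cT(h-h_0)}{q-q_0}.
\]
Let $e=\phi(\hat h,\hat q)-\phi(h_0,q_0)$, and take expectations conditionally on the first sample. The identity gives $\E[\rho_0]=0$ and $\sqrt n\,\E[e]=o_p(1)$. Assumption~\ref{ass:cont} gives $\|e\|=o_p(1)$, so $\sqrt n(\E_n'-\E)[e]=o_p(1)$ by Chebyshev's inequality. This proves the expansion, and the central limit theorem gives the limit. Finally, $\hat\sigma$ differs from the sample standard deviation of $\rho_0$ by at most $(\E_n'[e^2])^{1/2}=o_p(1)$, and that standard deviation converges to $\sigma$.\qed

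\end{document}
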